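\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\cal E}}
\def\F{{\cal F}}
\def\I{{\cal I}}
\def\J{{\cal J}}
\def\P{{\cal P}}
\def\H{{\cal H}}
\def\ve{\varepsilon}
\def\meas{\hbox{\rm meas}}
\def\Supp{\hbox{\rm Supp}}
\def\bel{\begin{equation}\label}
\def\eeq{\end{equation}}
\def\endproof{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Finiteness and Critical Growth of Optimal Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a model of optimal tree shapes in $\R^d$, where a reward for the mass of the leaves competes with the $\alpha$-irrigation cost and with a penalty for crowding. An optimal tree exists if and only if the reward is strictly below a threshold, and we characterize the cases where this threshold is finite. If the crowding kernel is smooth, every optimal tree has finitely many leaves. For the Gaussian kernel and $\alpha>1-1/d$, the numbers of leaves and of branches of a large tree of height $H$ are both of order $H^d(\log H)^{d/2}$. For a kernel decaying like $|x|^{-\gamma}$, with $1/(1-\alpha)<\gamma<d$, we find the exact rate at which the tree blows up at the threshold. Its scaling limits have Hausdorff dimension $(1+\gamma)/(2-\alpha)$.
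\end{abstract}

\section{Introduction}
\label{sec:1}
Our goal is to determine when an optimal tree exists, and what it looks like, in a model recently proposed by Bressan, Vecchiato and Zikatanov \cite{BVZ}.

Networks with a concave transportation cost go back to Gilbert \cite{G}. The irrigation cost $\I^\alpha(\mu)$ of a general measure was defined in \cite{MMS, X}, and its theory is presented in \cite{BCM}. Bressan and Sun \cite{BSun} described roots and branches as measures which maximize a harvest or a sunlight functional, minus this cost. Existence without a mass constraint, and scaling relations for the size of the tree, were studied in \cite{BPS}. In the plane, optimal roots have nowhere dense support \cite{BGS}.

In \cite{BVZ} these models are replaced by one that is suitable for computation. The distribution $\mu$ of leaves, or of root hair, should minimize
\bel{Jc}
\J_c(\mu)~\doteq~\I^\alpha(\mu)+\iint\phi\bigl(|x-y|\bigr)\,d\mu(x)\,d\mu(y)-c\,\mu(\R^d),
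\eeq
the two main kernels being $\phi(r)=e^{-r^2}$ and $\phi(r)=(1+r)^{-\gamma}$. There it is proved that a minimizer exists if $\alpha>1-1/d$. Shapes are then computed with a prescribed number of branches, each carrying a density of leaves.

This leaves three basic questions. Do optimal trees exist for $\alpha\leq 1-1/d$, a range which includes both shape simulations in \cite{BVZ}? Are finitely many branches really enough? How does the tree grow when the reward $c$ increases? These questions are the subject of the present paper.

Section~\ref{sec:2} recalls the needed facts on irrigation plans and derives optimality conditions. Section~\ref{sec:3} contains three general estimates, which allow us to compare a large tree with its own pieces. In Section~\ref{sec:4} we settle the existence problem for all continuous nonincreasing kernels. There is a threshold $c^*\in\,]0,+\infty]$ such that a minimizer exists if and only if $c<c^*$. Moreover
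\bel{crit}
c^*<+\infty\quad\Longleftrightarrow\quad \alpha<1-{1\over d}\quad\hbox{and}\quad\int_1^\infty\Big({\phi(r)\over r}\Big)^{1-\alpha\over 2-\alpha}dr<+\infty .
\eeq

In Section~\ref{sec:5} we prove that, if $\phi'(0)=0$, every optimal measure is a finite sum of point masses. The optimal tree is thus a finite union of segments, and its leaves never have a density along the branches. Section~\ref{sec:6} deals with the Gaussian kernel. For $\alpha>1-1/d$ we find the order of magnitude of the height $H$, and show that the numbers of leaves and of branches are both comparable to $H^d(\log H)^{d/2}$. For $\alpha=1-1/d$ the growth is much faster: $\log H$ is comparable to $c^{2-\alpha}$.

Finally, Section~\ref{sec:7} describes the transition at $c^*$ for the kernel $(1+r)^{-\gamma}$, with $1/(1-\alpha)<\gamma<d$. As $c\uparrow c^*$, the height and the mass of every optimal tree satisfy
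$$H\,\asymp\,(c^*-c)^{-1/(\gamma-D)},\qquad M\,\asymp\,H^D,\qquad\hbox{where}\quad D={1+\gamma\over 2-\alpha}\,.$$
The same relation between mass and length holds on every large subtree, and the rescaled crowns approach sets of Hausdorff dimension $D$. For kernels with faster decay we do not determine the exact blow-up exponent.

Some of our tools have well known ancestors. The first order condition is based on Santambrogio's landscape function \cite{S}, as in \cite{BGS, PSX}. Concavity of the cost under a change of the delivered masses was exploited, for linear payoffs, in \cite{XX}. Second variations were used to prove discreteness of minimizers of pure interaction energies in \cite{Bj, CFP}. The Fourier estimate in Section~\ref{sec:6} is of Cassels--Montgomery type \cite{Mo}, and Proposition~\ref{p:open} is analogous to the finite size criteria of percolation theory \cite{DT}. For fractal dimensions in other problems of branched transport we refer to \cite{DGR, PSX} and to the recent preprint \cite{Flux}. Those works concern the small scale structure of a minimizer with finite energy. Here the fractal appears at large scales, and its irrigation cost is infinite.

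\section{Review of irrigation trees, and optimality conditions}
\label{sec:2}
Throughout the paper $d\geq 2$, $0<\alpha<1$, and $\phi:[0,\infty[\,\to[0,\infty[$ is continuous and nonincreasing, with $\phi(0)>0$. Unless otherwise stated, a {\it measure} is positive and finite, with bounded support. The letter $C$ denotes positive constants depending only on $d,\alpha,\phi$. We write $A\asymp B$ if $C^{-1}B\leq A\leq CB$.

Let $\mu$ have mass $M$, and set $\Theta=[0,M]$. An irrigation plan for $\mu$ is a measurable family of paths $\chi(\theta,\cdot)$, $\theta\in\Theta$. Each path starts at the origin, moves with unit speed up to a time $T(\theta)$, and then rests at a point $e(\theta)$. The push-forward of Lebesgue measure by the map $e$ must be $\mu$. We call $[x]\subseteq\Theta$ the set of particles whose path contains $x$, and define the flux and the network by
$$w(x)\,\doteq\,\meas\,[x],\qquad\qquad\Gamma\,\doteq\,\{x\,;~w(x)>0\}.$$
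The cost of the plan is
$$\E^\alpha(\chi)\,\doteq\,\int_\Theta Z(\theta)\,d\theta,\qquad\qquad Z(\theta)\,\doteq\,\int_0^{T(\theta)}w\bigl(\chi(\theta,t)\bigr)^{\alpha-1}dt,$$
and $\I^\alpha(\mu)$ is the infimum of this cost among all plans for $\mu$.

\begin{definition} {\bf (tree).} A plan with finite cost is a {\bf tree} if
\begin{itemize}
\item[(i)] every path is simple and lies in $\Gamma$, except possibly for its endpoint,
\item[(ii)] two paths through the same point of $\Gamma$ coincide up to that point.
\end{itemize}
For $x,y\in\Gamma$ we then write $y\prec x$ if $y\not=x$ and $y$ lies on the path leading to $x$.
\end{definition}

In a tree, the flux is nonincreasing along every path. We shall use the following standard facts, see \cite{BCM, MMS, X} and the review in \cite[Section 2]{BGS}.
\begin{itemize}
\item[{\bf (F1)}] If $\I^\alpha(\mu)<\infty$, an optimal plan exists. After discarding a null set of particles, it is a tree. If $\mu$ consists of $N$ point masses, then $\Gamma$ is a union of at most $2N$ segments, inside the convex hull of $\Supp(\mu)\cup\{0\}$.
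\item[{\bf (F2)}] $\I^\alpha$ is homogeneous of degree $\alpha$. It is weakly lower semicontinuous on measures supported in a fixed ball.
\item[{\bf (F3)}] One has $\I^\alpha(\mu)=d_\alpha(M\delta_0,\mu)$, where $d_\alpha$ is the ramified transport cost between measures of equal mass. This cost is subadditive and satisfies the triangle inequality. Between finite sums of point masses, it is the minimum of $\sum(\hbox{flux})^\alpha\cdot(\hbox{length})$ over all finite graphs obeying Kirchhoff's law. If $\alpha>1-1/d$, two measures of mass $M$ in a ball of radius $r$ satisfy $d_\alpha\leq CM^\alpha r$.
\end{itemize}

Given a tree and a function $g\in{\bf L}^\infty(\Theta)$, let $\mu_g$ be the push-forward of the signed measure $g\,d\theta$ by $e$, and set $w_g(x)\doteq\int_{[x]}g\,d\theta$. By Fubini's theorem,
\bel{fub}
\int_\Gamma f\,w_g\,d\H^1~=~\int_\Theta g(\theta)\int_0^{T(\theta)}f\bigl(\chi(\theta,t)\bigr)\,dt\,d\theta
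\eeq
if $f,g\geq 0$, or if $fw$ is integrable on $\Gamma$. Giving the weight $g(\theta)$ to each particle, we obtain in particular
\bel{rew}
\E^\alpha(\chi)=\int_\Gamma w^\alpha\,d\H^1,\qquad\qquad\I^\alpha(\mu_g)\leq\int_\Gamma w_g^\alpha\,d\H^1\quad\hbox{if}~g\geq 0.
\eeq

Call $\P(\mu)$ the double integral in (\ref{Jc}), defined also for signed measures, and set $\F\doteq\I^\alpha+\P$. Our problem is
\begin{itemize}
\item[{\bf (OPT)}] {\it Given $c>0$, minimize $\J_c(\mu)=\F(\mu)-c\,\mu(\R^d)$ among all measures $\mu$.}
\end{itemize}
In \cite{BVZ} the penalty and the mass have coefficients $c_1$ and $c_2$. A change in the unit of mass reduces that problem to (OPT), with $c=c_2\,c_1^{-(1-\alpha)/(2-\alpha)}$. We define
$$V(c)\,\doteq\,-\inf_\mu\J_c(\mu),\qquad\qquad c^*\,\doteq\,\sup\bigl\{c\geq 0\,;~V(c)<+\infty\bigr\}.$$
The function $V$ is nondecreasing, with $V(0)=0$. Testing with a small mass at the origin, one finds $V(c)>0$ for $c>0$. For an optimal measure, $M$ will denote its mass and $H\doteq\max\{|x|\,;~x\in\Supp(\mu)\}$ its {\it height}. Clearly
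\bel{triv}
\F(\mu)\,\leq\,cM,\qquad\qquad 0\,<\,V(c)\,\leq\,cM.
\eeq

\begin{proposition}\label{p:opt}
Let $\mu$ minimize $\J_c$ among the measures supported in some closed ball around the origin, and let $\chi$ be an optimal tree for $\mu$. Then
\bel{first}
H\,\leq\,{c\over\alpha}M^{1-\alpha},\qquad\qquad\mu\bigl(B(x,r)\bigr)\,\leq\,Cc\,(1+r)^d\quad\hbox{for all}~x,r.
\eeq
Moreover, for every $g\in{\bf L}^\infty(\Theta)$,
\bel{second}
\alpha(1-\alpha)\int_\Gamma w^{\alpha-2}\,w_g^2\,d\H^1~\leq~2\,\P(\mu_g).
\eeq
\end{proposition}
{\bf Proof.} By (\ref{rew}), the function
$$h(t)~\doteq~\int_\Gamma(w+tw_g)^\alpha\,d\H^1+\P(\mu+t\mu_g)-cM-ct\int_\Theta g\,d\theta$$
has a local minimum at $t=0$. It is smooth there, because $|w_g|\leq\|g\|_\infty w$. The inequality $h''(0)\geq 0$ is (\ref{second}). By (\ref{fub}), the identity $h'(0)=0$ for all $g$ means that
$$\alpha Z(\theta)+2\int\phi\bigl(|e(\theta)-y|\bigr)\,d\mu(y)~=~c\qquad\hbox{for a.e.}~\theta.$$
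Since $Z(\theta)\geq M^{\alpha-1}|e(\theta)|$, this gives the bound on $H$. Next, fix $r_0>0$ with $\phi(r_0)>0$. By the same identity, every set of diameter $\leq r_0$ has mass $\leq c/\phi(r_0)$. Covering a ball with such sets, we complete the proof of (\ref{first}).
\endproof

\section{Cutting and doubling a tree}
\label{sec:3}
Consider any tree $\chi$, irrigating a measure $\mu$ of mass $M>0$. For $m>0$ and $r\geq 0$ we define
$$\Gamma_m\doteq\{x\,;~w(x)\geq m\},\qquad L(m)\doteq\H^1(\Gamma_m),\qquad Q(r)\doteq(\mu\otimes\mu)\bigl\{|x-y|\leq r\bigr\},$$
\bel{rho}
\rho(m)~\doteq~{1\over M}\int_\Gamma\min\{w,m\}\,d\H^1~=~{1\over M}\int_0^mL(s)\,ds.
\eeq
One can think of $\rho(m)$ as the typical length of a subtree of mass $m$. The first estimate says that short subtrees force the leaves to be crowded.

\begin{proposition}\label{p:corr}
There is $\kappa\in\,]0,1]$, depending only on $d$, such that
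\bel{corr}
Q(r)\,\geq\,\kappa\,mM\qquad\hbox{whenever}\quad 0<m\leq M,\quad r\geq\rho(m).
\eeq
If $\E^\alpha(\chi)+\P(\mu)\leq cM$, then in addition
\bel{pack}
m\,\leq\,Cc\,\bigl(1+\rho(m)\bigr)^d\qquad\hbox{for}~0<m\leq M,
\eeq
\bel{sums}
\sum_{k\geq 0}2^{k(\alpha-1)}\rho(2^k)\,\leq\,Cc,\qquad\quad\sum_{1\leq 2^k\leq M}2^{k(\alpha-1+1/d)}\,\leq\,Cc^{1/d}(1+c).
\eeq
\end{proposition}
{\bf Proof.} {\bf 1.} If $r=0$, then $\mu=M\delta_0$ and (\ref{corr}) is obvious. Let $r>0$. The set $\Gamma_m$ contains the origin, is arcwise connected, and has length $L(m)\leq Mr/m$. The distance from $e(\theta)$ to $\Gamma_m$ is at most the length of the final portion of the path, where $w<m$. Hence (\ref{fub}) yields
$$\int\hbox{dist}(x,\Gamma_m)\,d\mu~\leq~\int_{\Gamma\setminus\Gamma_m}w\,d\H^1~\leq~Mr.$$
At least half of the mass thus lies within distance $2r$ from $\Gamma_m$. A connected set of length $L$ can be covered by $C(1+L/r)$ balls of radius $r$. Therefore this neighborhood of $\Gamma_m$ can be partitioned into at most $CM/m$ sets of diameter $\leq r$. The Cauchy--Schwarz inequality now gives (\ref{corr}).

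{\bf 2.} Partition $\R^d$ into cubes $q_i$ of diameter $r_0$, where $\phi(r_0)>0$. Using $2\mu(q_i)\mu(q_j)\leq\mu(q_i)^2+\mu(q_j)^2$, we find
$$Q(r)~\leq~C(1+r)^d\sum_i\mu(q_i)^2~\leq~C(1+r)^d\,\P(\mu).$$
Together with (\ref{corr}), this proves (\ref{pack}). The first bound in (\ref{sums}) follows from the inequality $\sum_k2^{k(\alpha-1)}\min\{w,2^k\}\leq Cw^\alpha$. The second follows from the first and from (\ref{pack}).
\endproof

Next, we cut the tree into small pieces, and regard each one as a separate tree. It is essential that the sum of their costs appears in (\ref{cut}) with coefficient exactly one.

\begin{proposition}\label{p:cut}
Let $0<m\leq M$. There exist at most $3M/m$ measures $\nu_j$, with masses $m_j\leq m$ and $\sum_jm_j=M$, such that for every $r\geq 0$
\bel{cut}
\E^\alpha(\chi)+\P(\mu)~\geq~\sum_j\F(\nu_j)+(2^\alpha-1)\,m^\alpha L(2m)+\phi(r)\bigl(Q(r)-mM\bigr)_+\,.
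\eeq
\end{proposition}
{\bf Proof.} {\bf 1.} Let $A\subseteq\Theta$ have measure $\geq m/2$. We claim that there exist a point $y\in\Gamma$ and a set $B\subseteq A\cap[y]$, with $m/2\leq\meas(B)\leq m$, such that
\bel{whole}
y\prec x,\quad B\cap[x]\not=\emptyset\qquad\Longrightarrow\qquad A\cap[x]\subseteq B.
\eeq
Indeed, the set $S\doteq\{y\,;~\meas(A\cap[y])\geq m/2\}$ contains the origin and has finite length. If $y_1\prec y_2\prec\cdots$ lie in $S$, then the sets $A\cap[y_i]$ decrease, and all particles in their intersection reach the point $\lim_iy_i$. This point is thus in $S$. It follows that every chain in $S$ has an upper bound, and $S$ has a maximal element $y$.

Among the particles which go beyond $y$, call two equivalent if their paths share a point $x\succ y$. Each class is an increasing union of sets $[x]$, with $x\succ y$ tending to $y$. Hence there are countably many classes and, by maximality, each meets $A$ in a set of measure $\leq m/2$. We form $B$ by adding these intersections one at a time, until the measure reaches $m/2$. If this never happens, we take all of them and add a suitable set of particles of $A$ which stop at $y$. This proves the claim.

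{\bf 2.} Starting with $A=\Theta$, we apply the claim, remove $B$ from $A$, and repeat. When the remaining set has measure $<m/2$, we take it as the last piece, with $y=0$. This yields a partition of $\Theta$ into at most $2M/m+1\leq 3M/m$ sets $B_j$, with roots $y_j$. Let $\mu_j$ be the measure delivered by the particles in $B_j$, and let $\nu_j$ be its translate by $-y_j$.

By (\ref{whole}), the sets $\Sigma_j\doteq\{x\succ y_j\,;~\meas(B_j\cap[x])>0\}$ are disjoint. Indeed, no particle of a later piece goes through a point of $\Sigma_j$. Using the paths beyond $y_j$ to irrigate $\nu_j$, we obtain
$$\sum_j\I^\alpha(\nu_j)~\leq~\sum_j\int_{\Sigma_j}\min\{w,m\}^\alpha\,d\H^1~\leq~\E^\alpha(\chi)-(2^\alpha-1)\,m^\alpha L(2m).$$
Moreover, $\P(\mu)-\sum_j\P(\nu_j)$ is the integral of $\phi(|x-y|)$ w.r.t.~the measure $\sum_{i\not=j}\mu_i\otimes\mu_j$. This measure gives to the set $\{|x-y|\leq r\}$ a mass at least $Q(r)-\sum_jm_j^2\geq Q(r)-mM$. Hence (\ref{cut}) holds.
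\endproof

In the opposite direction, a large tree can be assembled from copies of a small one. Let $\bar\phi(r)$ be the average of $\phi(|x|)$ on the ball $B(0,r)$, with $\bar\phi(0)=\phi(0)$. For $\psi=\phi$ or $\psi=\bar\phi$, set
$$\omega_\psi(m)~\doteq~\min_{r\geq 0}\,\bigl\{m^{\alpha-1}r+m\,\psi(r)\bigr\}.$$

\begin{proposition}\label{p:dbl}
Every measure $\nu$ of mass $m>0$ satisfies
\bel{dbl}
c^*~\leq~{\F(\nu)\over m}+\sum_{k\geq 0}\omega_{\bar\phi}(2^km).
\eeq
\end{proposition}
{\bf Proof.} Let $\nu^v$ be the translate of $\nu$ by a vector $v$, with $|v|\leq r$. By (F3) one has $\I^\alpha(\nu+\nu^v)\leq 2\I^\alpha(\nu)+m^\alpha r$. Since $\phi$ is nonincreasing, the average of $\phi(|z+v|)$ over $|v|\leq r$ is at most $\bar\phi(r)$, for every $z$. Hence we can choose $v$ so that $\P(\nu+\nu^v)\leq 2\P(\nu)+2m^2\bar\phi(r)$. With the best choice of $r$, this gives
$${\F(\nu+\nu^v)\over 2m}~\leq~{\F(\nu)\over m}+\omega_{\bar\phi}(m).$$
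By iteration we obtain measures of arbitrarily large mass, for which the ratio between $\F$ and the mass does not exceed the right hand side of (\ref{dbl}). For every $c$ larger than this number, it follows that $V(c)=+\infty$.
\endproof

\section{The existence threshold}
\label{sec:4}
The key point is that a bound on the payoff for one value of $c$ yields a bound on the mass for a strictly larger value.

\begin{proposition}\label{p:open}
There is a constant $C_0\geq 1$ with the following property. Assume $c\geq 0$ and $V(c)<\infty$, and set
\bel{md}
m\,\doteq\,C_0\bigl(1+c+V(c)\bigr)^{d+1},\qquad\qquad\delta\,\doteq\,m^{\alpha-1}.
\eeq
Then every measure with $\J_{c+\delta}(\mu)\leq 0$ has mass $M<m$. In particular, $V(c+\delta)<\infty$.
\end{proposition}
{\bf Proof.} Assume that $\F(\mu)\leq(c+\delta)M$ and $M\geq m$. We cut an optimal tree for $\mu$ into pieces of mass $\leq s/2$, where $1\leq s\leq m$. Each piece satisfies $\F(\nu_j)\geq c\,m_j-V(c)$. Hence (\ref{cut}) yields
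$$L(s)~\leq~CM\,s^{-\alpha}\Big(\delta+{V(c)\over s}\Big).$$
Since $\min\{w,1\}\leq w^\alpha$, we also have $\rho(1)\leq c+1$. Integrating in $s$, we obtain
$$\rho(m)~\leq~c+1+C\bigl(\delta\,m^{1-\alpha}+V(c)\bigr)~\leq~C\bigl(1+c+V(c)\bigr).$$
By (\ref{pack}), used with $c+1$ in place of $c$, this implies $m\leq C(1+c+V(c))^{d+1}$. Here $C$ does not depend on $C_0$. Choosing $C_0>C$, we reach a contradiction.
\endproof

\begin{theorem}\label{t:exist}
For every $d\geq 2$, $0<\alpha<1$ and every kernel $\phi$ as in Section~\ref{sec:2}, the following holds.
\begin{itemize}
\item[(i)] One has $c^*>0$. If $0<c<c^*$, then (OPT) has a solution. If $c\geq c^*$, then $\inf\J_c=-\infty$.
\item[(ii)] The threshold $c^*$ is finite if and only if the two conditions in (\ref{crit}) hold.
\item[(iii)] If $c^*$ is finite, then as $c\uparrow c^*$ the mass and the height of every optimal measure grow at least like a negative power of $c^*-c$.
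\end{itemize}
\end{theorem}
{\bf Proof.} {\bf 1.} Since $V(0)=0$, Proposition~\ref{p:open} shows that $c^*>0$ and that $V$ is finite precisely on $[0,c^*[\,$. Let $0<c<c^*$. All measures with $\J_c\leq 0$ have mass smaller than the number $m$ in (\ref{md}). By (F2) and the weak continuity of $\P$, for every $R$ there is a minimizer among measures supported in $\{|x|\leq R\}$. By (\ref{first}), its height is at most $R_0\doteq c\,m^{1-\alpha}/\alpha$. The minimizer for $R=R_0$ thus solves (OPT). This proves (i).

Proposition~\ref{p:open} also gives $c^*-c\geq C^{-1}(1+c+V(c))^{-(d+1)(1-\alpha)}$. Since $V(c)\leq cM\leq Cc^2(1+H)^d$, this implies (iii).

{\bf 2.} Set $q\doteq(1-\alpha)/(2-\alpha)$. For $\psi=\phi$ or $\psi=\bar\phi$, the three quantities
\bel{three}
\sum_{k\geq 0}\omega_\psi(2^k),\qquad\quad\int_1^\infty\Big({\psi(r)\over r}\Big)^qdr,\qquad\quad\sum_{j\geq 0}2^{j(1-q)}\psi(2^j)^q
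\eeq
are all finite or all infinite. For the last two, this follows from the monotonicity of $\psi$. For the first two, let $t_k$ be the radius at which the two terms in the definition of $\omega_\psi(2^k)$ are equal. One term is increasing and the other is nonincreasing, hence $\omega_\psi(2^k)\asymp 2^{k(\alpha-1)}t_k$. On the other hand, $t_k$ is the length of the interval where $(\psi(r)/r)^q>2^{k(\alpha-1)}$. The claim thus follows from the layer cake formula.

{\bf 3.} Assume $c^*<\infty$. By (i), there are measures with arbitrarily large mass $M$ and with $\F(\mu)\leq c^*M$. The second bound in (\ref{sums}) then forces $\alpha<1-1/d$.

Consider an optimal tree for one of these measures, and set $r_k\doteq\rho(2^k)$. In this step, all sums range over $1\leq 2^k\leq M$. If $t<\phi(r_k)$, by (\ref{corr}) the set $\{\phi(|x-y|)>t\}$ has $\mu\otimes\mu$ measure at least $\kappa 2^kM$. A sum of distinct powers of 2 is at most twice its largest term. Integrating in $t$, we thus obtain
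$$\P(\mu)~\geq~{\kappa M\over 2}\sum_k2^k\phi(r_k).$$
Together with the first bound in (\ref{sums}), this yields
$$\sum_k\omega_\phi(2^k)~\leq~\sum_k\Big(2^{k(\alpha-1)}r_k+2^k\phi(r_k)\Big)~\leq~Cc^*.$$
Letting $M\to\infty$ and using step {\bf 2}, we see that the integral in (\ref{crit}) is finite.

{\bf 4.} Conversely, assume the two conditions in (\ref{crit}). The first one is equivalent to $1-q-dq<0$. Splitting a ball into dyadic shells and recalling that $q<1$, we find
$$\bar\phi(2^j)^q~\leq~C\,2^{-jdq}\Big(1+\sum_{0\leq i<j}2^{idq}\phi(2^i)^q\Big).$$
We multiply by $2^{j(1-q)}$ and sum over $j$. This gives
$$\sum_{j\geq 0}2^{j(1-q)}\bar\phi(2^j)^q~\leq~C+C\sum_{i\geq 0}2^{i(1-q)}\phi(2^i)^q~<~+\infty.$$
By step {\bf 2}, the series $\sum_k\omega_{\bar\phi}(2^k)$ converges. Taking $\nu=\delta_0$ in (\ref{dbl}), we conclude that $c^*<\infty$.
\endproof

\begin{remark}{\rm For the Gaussian kernel, an optimal tree exists for every $c$ if and only if $\alpha\geq 1-1/d$. For $\phi(r)=(1+r)^{-\gamma}$, this happens if and only if $(1-\alpha)\min\{d,\gamma\}\leq 1$.}
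\end{remark}

\section{Finiteness of optimal trees}
\label{sec:5}
Suppose that some mass is transferred between two leaves at distance $r$. By concavity, the second order saving in the irrigation cost is at least proportional to $r$. The second order loss in the penalty is proportional to $\phi(0)-\phi(r)$. The next proposition makes this comparison precise, for an arbitrary optimal measure.

\begin{proposition}\label{p:sep}
Let $\mu$ solve (OPT). Then any two points $x,y\in\Supp(\mu)$ satisfy
\bel{sep}
\alpha(1-\alpha)\,M^{\alpha-2}\,|x-y|~\leq~4\Big(\phi(0)-\phi\bigl(|x-y|\bigr)\Big).
\eeq
\end{proposition}
{\bf Proof.} {\bf 1.} Fix an optimal tree, two points $x\not=y$ in the support, and $0<\ve<|x-y|/6$. For each particle, let $p(\theta)\in\Gamma$ be its position at the last time of the form $j\ve<T(\theta)$, with $j\geq 0$ an integer. If $T(\theta)=0$, set $p(\theta)=0$. Distinct points of $\Gamma$ which are reached at the same time are visited by disjoint sets of particles, of positive measure. Hence the map $p$ takes countably many values.

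We can thus find a set $A\subseteq\Theta$ of positive measure, on which $|e(\theta)-x|<\ve$ and $p$ has a constant value $x'$. All particles in $A$ follow the same path up to $x'$, and then travel a distance $\leq\ve$. In the same way we choose a set $B$ and a point $y'$, corresponding to $y$.

{\bf 2.} We use (\ref{second}) with
$$g~=~{{\bf 1}_A\over\meas(A)}-{{\bf 1}_B\over\meas(B)}\,.$$
The points which lie on exactly one of the two paths leading to $x'$ and $y'$, together with the last common point, form an arc joining $x'$ with $y'$. At a.e.~point of this arc having distance $>\ve$ from $x'$ and $y'$, one has $|w_g|=1$. Since $w\leq M$, $|x-x'|\leq 2\ve$ and $|y-y'|\leq 2\ve$, it follows that
$$\alpha(1-\alpha)\,M^{\alpha-2}\bigl(|x-y|-6\ve\bigr)~\leq~2\,\P(\mu_g).$$
As $\ve\to 0$, the right hand side converges to $2\P(\delta_x-\delta_y)$. This proves (\ref{sep}).
\endproof

\begin{theorem}\label{t:finite}
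Assume $\phi'(0)=0$. Then every solution of (OPT) is a finite sum of point masses, and every optimal tree for it is a finite union of segments.
\end{theorem}
{\bf Proof.} Since $\phi(0)-\phi(r)=o(r)$, by (\ref{sep}) the distance between distinct points of $\Supp(\mu)$ has a positive lower bound. The support is bounded, hence finite. The second statement follows from (F1).
\endproof

\begin{remark}{\rm The theorem applies to $\phi(r)=\exp(-r^p)$ for $p>1$. For $0<p<1$, on the contrary, no optimal measure has finite support. Otherwise, move half of a point mass $m$ by a small distance $r$. The irrigation cost and the interaction with the other masses change by $O(r)$, while the self-interaction decreases by $m^2(\phi(0)-\phi(r))/2$, which is of order $r^p$.

If $\phi$ is only Lipschitz continuous, as in the case $(1+r)^{-\gamma}$, there are still finitely many branches. Indeed, stop each particle when it leaves $\Gamma_m$, and set $W\doteq\int_{\Gamma\setminus\Gamma_m}w\,d\H^1$. The irrigation cost decreases at least by $m^{\alpha-1}W$, while $\P$ increases at most by $2M\,\hbox{Lip}(\phi)\,W$. For $m$ small, optimality implies $W=0$. Hence $\Gamma$ is a union of at most $M/m$ arcs.}
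\end{remark}

\begin{remark}{\rm The quadratic form of the penalty is not essential. Let $\mu$ minimize $\I^\alpha+{\cal G}$, where
$${\cal G}(\mu+\nu)+{\cal G}(\mu-\nu)-2{\cal G}(\mu)~\leq~2\iint k(x-y)\,d\nu(x)\,d\nu(y)$$
for all signed measures $|\nu|\leq\mu$, and for some even function $k\in{\cal C}^1$. Using second differences in place of $h''(0)$, one obtains (\ref{second}) with the kernel $k$. Hence $\mu$ has finite support.

This covers the sunlight functional ${\cal S}$ of \cite{BSun} as soon as leaves have a positive size, that is, ${\cal G}(\mu)=-c\,{\cal S}(\zeta*\mu)$ with $0\leq\zeta\in{\cal C}_c^\infty$. Indeed, ${\cal S}$ is an average over directions of $\int(1-e^{-\Phi})$, where $\Phi$ is the density of the projection on a hyperplane. The second difference is thus bounded by $c$ times the average of the squared ${\bf L}^2$ norms of the projections of $\zeta*\nu$. This is a quadratic form with a smooth, even kernel.}
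\end{remark}

\section{The number of leaves and branches}
\label{sec:6}
In this section $\phi(r)=e^{-r^2}$, and we set $\beta\doteq 1-d(1-\alpha)$. A Gaussian of any other width reduces to this one by a change of units. We first find the size of the tree.

\begin{proposition}\label{p:size}
For all $c$ sufficiently large, every optimal measure satisfies
\bel{size}
H\,\asymp\,c^{(2-\alpha)/\beta},\qquad M\,\asymp\,cH^d\qquad\qquad\hbox{if}\quad\alpha>1-1/d,
\eeq
\bel{size0}
\log H\,\asymp\,\log M\,\asymp\,c^{2-\alpha}\qquad\qquad\hbox{if}\quad\alpha=1-1/d.
\eeq
\end{proposition}
{\bf Proof.} {\bf 1.} Let $\nu$ consist of a mass $\ve c$ at each point of $\{0,\ldots,2^p-1\}^d$. Its total mass is $M'=\ve c\,2^{pd}$. We irrigate $\nu$ by joining the lowest corner of each dyadic cube to the lowest corners of its $2^d$ subcubes. This gives
$$\P(\nu)\,\leq\,C\ve c\,M',\qquad\qquad\I^\alpha(\nu)\,\leq\,\sqrt d\,(\ve c)^{\alpha-1}M'\sum_{k<p}2^{k\beta}.$$
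Fix $\ve$ so that the first bound is $\leq cM'/4$. Then take the largest $p$ for which the second bound is $\leq cM'/4$. We have $2^p\asymp c^{(2-\alpha)/\beta}$ if $\beta>0$, and $p\asymp c^{2-\alpha}$ if $\beta=0$. By (\ref{triv}) and (\ref{first}),
$$M'/2~\leq~V(c)/c~\leq~M~\leq~Cc\,(1+H)^d.$$
This proves all the lower bounds on $H$ and $M$ in terms of $c$.

{\bf 2.} By (\ref{first}) one has $H\leq Cc\,(cH^d)^{1-\alpha}$, that is, $H^\beta\leq Cc^{2-\alpha}$. This completes the proof of (\ref{size}). If $\beta=0$, the second bound in (\ref{sums}) gives $\log M\leq Cc^{1+1/d}=Cc^{2-\alpha}$. The same bound for $\log H$ follows from (\ref{first}).
\endproof

Call $N$ the number of point masses of an optimal measure. Call $n$ the number of tips of an optimal tree, i.e.~of maximal points of $\Gamma$. This is the number of branches issuing from the origin which are needed to represent the tree, as in the scheme of \cite{BVZ}. Every tip carries a point mass, hence $n\leq N$.

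\begin{theorem}\label{t:count}
Let $\phi(r)=e^{-r^2}$ and $\alpha>1-1/d$. For all $c$ sufficiently large, every optimal tree satisfies
$$n~\asymp~N~\asymp~H^d\,(\log H)^{d/2}.$$
\end{theorem}
{\bf Proof.} {\bf 1.} We first show that the Gaussian kernel is positive definite on the leaves, with a polynomial lower bound. By (\ref{sep}), the point masses have mutual distances at least $s\doteq\alpha(1-\alpha)M^{\alpha-2}/4$. The open balls of radius $s/2$ around them are disjoint. We can thus select $N-1$ of the points, say $x_1,\ldots,x_{N-1}$, whose balls do not contain the origin.

Given real numbers $a_i$ with $\sum_i|a_i|=1$, choose $g$ so that $\mu_g=\sum_ia_i\delta_{x_i}$. The signed flux $w_g$ carries the net amount $a_i$ across every sphere centered at $x_i$ with radius $<s/2$. Hence $\int_\Gamma|w_g|\,d\H^1\geq s/2$. By the Cauchy--Schwarz inequality, (\ref{second}) and (\ref{triv}),
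$${s^2\over 4}~\leq~\int_\Gamma w^{\alpha-2}w_g^2\,d\H^1\cdot\int_\Gamma w^{2-\alpha}\,d\H^1~\leq~C\,\P(\mu_g)\cdot cM^{3-2\alpha}.$$
In view of (\ref{size}), there is a constant $C_1$ such that
\bel{gram}
\sum_{i,j}a_ia_j\,e^{-|x_i-x_j|^2}~\geq~H^{-C_1}.
\eeq

{\bf 2.} By Poisson's summation formula,
$$\sum_{k\in\Z^d}e^{-|z+4Hk|^2}~=~{\pi^{d/2}\over(4H)^d}\sum_{\xi\in{\pi\over 2H}\Z^d}e^{-|\xi|^2/4}\,e^{i\xi\cdot z}.$$
For $|z|\leq 2H$, the terms with $k\not=0$ on the left add up to at most $Ce^{-H^2}$. For $R\geq 1$, the terms with $|\xi|>R$ on the right add up to at most $Ce^{-R^2/8}$ in absolute value. The remaining frequencies are at most $C_2(HR)^d$ in number.

If $N-1>2C_2(HR)^d$, we can choose the $a_j$ so that $\sum_ja_je^{i\xi\cdot x_j}=0$ for all these frequencies. Then (\ref{gram}) implies $H^{-C_1}\leq Ce^{-H^2}+Ce^{-R^2/8}$. This is false for $R^2=16C_1\log H$ and $H$ large. Therefore
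$$N~\leq~CH^d(\log H)^{d/2}.$$

{\bf 3.} Toward the lower bound, we show that the leaves are well spread down to the scale $1/\Lambda$, where
$$\Lambda~\doteq~2\sqrt{(2-\alpha)\log c}~\asymp~\sqrt{\log H}\,.$$
Let $\zeta$ be the uniform probability density on the unit ball. Cover $\Supp(\mu)$ with $CH^d$ disjoint unit cubes. By (\ref{first}) and (F3), the restriction of $\mu$ to each cube can be transported to its convolution with $\zeta$ at a cost $\leq Cc^\alpha$. The optimality of $\mu$ thus implies
$$\P(\mu)-\P(\zeta*\mu)~\leq~\I^\alpha(\zeta*\mu)-\I^\alpha(\mu)~\leq~Cc^\alpha H^d.$$
Write $\hat\mu(\xi)=\int e^{-i\xi\cdot x}d\mu$, so that $\P(\mu)$ is a constant multiple of $\int e^{-|\xi|^2/4}|\hat\mu|^2d\xi$. The function $1-|\hat\zeta|^2$ is nonnegative, and uniformly positive for $|\xi|\geq 1$. Hence
$$\int_{|\xi|\leq\Lambda}|\hat\mu|^2\,d\xi~\leq~C\,\P(\mu)+Ce^{\Lambda^2/4}c^\alpha H^d~\leq~CcM.$$
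Fix a Schwartz function $\psi\geq 0$, with $\psi\geq 1$ on the unit ball and with $\hat\psi$ supported in the unit ball. Then
$$Q(1/\Lambda)~\leq~\iint\psi\bigl(\Lambda(x-y)\bigr)\,d\mu\,d\mu~\leq~C\Lambda^{-d}\int_{|\xi|\leq\Lambda}|\hat\mu|^2\,d\xi~\leq~Cc\,\Lambda^{-d}M.$$
We can thus choose $m_0\asymp c\,\Lambda^{-d}$ so that $Q(1/\Lambda)<\kappa m_0M$. By (\ref{corr}), this forces $\rho(m_0)>1/\Lambda$. Setting $n_0\doteq M/m_0\asymp(H\Lambda)^d$, we have proved
\bel{long}
\int_\Gamma\min\{w,m_0\}\,d\H^1~\geq~{M\over\Lambda}~\geq~C^{-1}m_0\,H\,n_0^{1-1/d}.
\eeq

{\bf 4.} Next, we show that a tree with few tips cannot be so long. Fix $\eta\in\,]0,1[$ such that $\eta^\alpha+(2+\eta)^\alpha+2\eta<2$, and consider the set
$$S_m~\doteq~\bigl\{x\,;~m\leq w(x)<(1+\eta)m\bigr\}.$$
Since $\eta<1$, each connected component of $S_m$ is an arc along a single path. Different components are traveled by disjoint sets of particles. Their number $k$ thus satisfies $k\leq\min\{n,M/m\}$.

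Take two disjoint subarcs of $S_m$, both of length $\ell\leq H$. Assume that their initial points are within distance $\eta\ell$ of each other, and that the same holds for their final points. By adding two segments, we can divert an amount $m$ of flux from the first arc to the second. A cost $\geq 2m^\alpha\ell$ is then replaced by a cost $\leq(\eta^\alpha+(2+\eta)^\alpha+2\eta)\,m^\alpha\ell$. By (F3), this contradicts optimality.

Since $\Gamma$ lies in a ball of radius $H$, it follows that $S_m$ contains at most $C(H/\ell)^d$ disjoint arcs of length $\ell$. If $k\geq 1$, choosing $\ell=Hk^{-1/d}$ we obtain
\bel{short}
\H^1(S_m)~\leq~k\ell+C\ell\,(H/\ell)^d~\leq~CH\min\{n,M/m\}^{1-1/d}.
\eeq

{\bf 5.} Assume $n\leq n_0$. Summing (\ref{short}) over the values $m=(1+\eta)^jm_0$, $j\in\Z$, we find
$$\int_\Gamma\min\{w,m_0\}\,d\H^1~\leq~Cm_0\,H\,n^{1-1/d}\Big(1+\log{n_0\over n}\Big).$$
A comparison with (\ref{long}) shows that the ratio $n_0/n$ is bounded. In all cases we thus have $N\geq n\geq C^{-1}H^d(\log H)^{d/2}$.
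\endproof

\section{Optimal trees near the threshold}
\label{sec:7}
We now assume
\bel{pow}
\phi(r)=(1+r)^{-\gamma},\qquad\qquad{1\over 1-\alpha}\,<\,\gamma\,<\,d,
\eeq
so that $c^*$ is finite. Define
$$D\,\doteq\,{1+\gamma\over 2-\alpha}\,,\qquad\qquad\sigma\,\doteq\,\alpha+{1\over D}\,=\,2-{\gamma\over D}\,.$$
By (\ref{pow}) one has $1/(1-\alpha)<D<\gamma$ and $\sigma<1$.

In this range, almost all of the cost of a large tree is spent on its smallest twigs. The shape at large scales only affects a term of lower order, so that bounds on $\F$ up to a constant factor say nothing about it. We shall isolate this term by comparing (\ref{cut}) with (\ref{dbl}), without computing $c^*$.

Since $\gamma<d$, we have $\bar\phi(r)\leq Cr^{-\gamma}$. The choice $r=m^{1/D}$ gives $\omega_{\bar\phi}(m)\leq Cm^{\sigma-1}$. Hence, by Proposition~\ref{p:dbl},
\bel{sur}
\F(\nu)~\geq~c^*m-Cm^\sigma\qquad\hbox{for every measure $\nu$ of mass $m$.}
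\eeq

\begin{proposition}\label{p:scale}
Let (\ref{pow}) hold. Every tree of mass $M$ with $\E^\alpha(\chi)+\P(\mu)\leq c^*M$ satisfies
\bel{LQ}
L(m)\leq CM\,m^{1/D-1},\qquad\rho(m)\leq Cm^{1/D},\qquad Q(r)\leq CM\,r^D,
\eeq
for all $m>0$ and $r\geq 1$.
\end{proposition}
{\bf Proof.} For $m\leq M$, we apply (\ref{sur}) to each of the pieces in Proposition~\ref{p:cut}. The terms $c^*M$ cancel, and we are left with
$$(2^\alpha-1)\,m^\alpha L(2m)+\phi(r)\bigl(Q(r)-mM\bigr)_+~\leq~CM\,m^{\sigma-1}.$$
This gives the bound on $L$, which vanishes beyond $M$. The bound on $\rho$ follows by integration. If $r^D\leq M$, we choose $m=r^D$ and use the identity $\gamma+D(\sigma-1)=D$ to obtain the bound on $Q$. If $r^D>M$, it suffices to observe that $Q\leq M^2$.
\endproof

For $x\in\Gamma$, let $\ell(x)$ be the supremum of the distances traveled by the particles in $[x]$ after they pass through $x$. This is the length of the subtree issuing from $x$, while $w(x)$ is its mass.

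\begin{theorem}\label{t:crit}
Let (\ref{pow}) hold. For all $c<c^*$ sufficiently close to $c^*$, every optimal measure $\mu$ and every optimal tree for $\mu$ have the following properties.
\begin{itemize}
\item[(i)] The height and the mass satisfy
$$H\,\asymp\,(c^*-c)^{-{2-\alpha\over\gamma(1-\alpha)-1}},\qquad\qquad M\,\asymp\,H^D.$$
\item[(ii)] At every point $x\in\Gamma$ one has $C^{-1}\ell(x)^D\leq w(x)\leq C\bigl(1+\ell(x)\bigr)^D$.
\item[(iii)] For every $1\leq r\leq H$, the minimum number of balls of radius $r$ which cover $\Supp(\mu)$ is $\asymp(H/r)^D$.
\end{itemize}
Moreover, let $\mu^*$ be any weak limit, as $c\uparrow c^*$, of the probability measures $A\mapsto\mu(HA)/M$. Then $\Supp(\mu^*)$ has Hausdorff dimension $D$, and $\mu^*$ vanishes on every set of smaller dimension.
\end{theorem}
{\bf Proof.} {\bf 1.} Fix $x\in\Gamma$. The paths of the particles in $[x]$, from the point $x$ onward, form a tree $\chi_x$ rooted at $x$. It irrigates a measure $\mu_x\leq\mu$ of mass $w(x)$. If these particles are removed, by (\ref{rew}) the value of $\F$ decreases at least by $\E^\alpha(\chi_x)+\P(\mu_x)$. Hence optimality implies
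$$\E^\alpha(\chi_x)+\P(\mu_x)~\leq~c\,w(x)~\leq~c^*w(x).$$
After a translation, Proposition~\ref{p:scale} thus applies to every subtree.

{\bf 2.} By the first bound in (\ref{LQ}), the part of $\chi_x$ where the flux is $\geq w(x)/2$ has length $\leq Cw(x)^{1/D}$. This holds for every $x\in\Gamma$. Therefore, on any path, the arc where $m/2<w\leq m$ has length $\leq Cm^{1/D}$. Summing over $m=2^{-j}w(x)$, $j\geq 0$, we obtain $\ell(x)\leq Cw(x)^{1/D}$.

On the other hand, $\mu_x$ is supported in a closed ball of radius $\ell(x)$. The last bound in (\ref{LQ}), with $r=1+2\ell(x)$, yields $w(x)\leq C(1+\ell(x))^D$. This proves (ii). Since $H\leq\ell(0)$ and $Q(1+2H)=M^2$, we also have
\bel{HM}
C^{-1}H^D~\leq~M~\leq~C(1+H)^D.
\eeq

{\bf 3.} Set $\Delta\doteq c^*-c$. By (\ref{sur}),
\bel{Vup}
0~<~V(c)~=~cM-\F(\mu)~\leq~CM^\sigma-\Delta M.
\eeq
Hence $M\leq C\Delta^{-1/(1-\sigma)}$.

To prove the converse inequality, fix $m\geq 1$. Since $V(c^*)=+\infty$, there is a measure $\mu'$ with mass $M'\geq 2m/\kappa$ and with $\F(\mu')\leq c^*M'$. Consider an optimal tree for $\mu'$. By (\ref{LQ}) and (\ref{corr}), its function $Q$ satisfies $Q(r)\geq 2mM'$ for $r=Cm^{1/D}$. For this radius we have
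$$\phi(r)\bigl(Q(r)-mM'\bigr)~\geq~b\,M'm^{\sigma-1},$$
with $b>0$ depending only on $d,\alpha,\gamma$. We now cut this tree into pieces of mass $\leq m$, and use the bound $\F(\nu_j)\geq c\,m_j-V(c)$. Dividing (\ref{cut}) by $M'$, we obtain
$$c^*~\geq~c-{3V(c)\over m}+b\,m^{\sigma-1}.$$
For $\Delta$ small, we can choose $m=(b/2\Delta)^{1/(1-\sigma)}\geq 1$. This gives $V(c)\geq b\,m^\sigma/6$, and (\ref{Vup}) then implies $M\geq C^{-1}m$. We have thus shown that $M\asymp\Delta^{-1/(1-\sigma)}$. In view of (\ref{HM}) and of the identity
$$D(1-\sigma)~=~\gamma-D~=~{\gamma(1-\alpha)-1\over 2-\alpha}\,,$$
this proves (i).

{\bf 4.} Given $1\leq r\leq H$, set $m\doteq\min\{r^D,M\}\asymp r^D$. By (ii), a particle travels a distance at most $Cr$ after leaving $\Gamma_m$. By (\ref{LQ}), the connected set $\Gamma_m$ has length $\leq CMr/m$. Hence $\Supp(\mu)$ can be covered by $CM/m\asymp(H/r)^D$ balls of radius $r$. Conversely, if $k$ such balls cover the support, then $M^2/k\leq Q(2r)\leq CMr^D$. This proves (iii).

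{\bf 5.} As $c\uparrow c^*$ we have $H\to\infty$, and the estimates (iii) and (\ref{LQ}) pass to the limit at every fixed scale $0<r\leq 1$. Namely, $\Supp(\mu^*)$ can be covered by $Cr^{-D}$ balls of radius $r$, and
$$(\mu^*\otimes\mu^*)\bigl\{|x-y|<r\bigr\}~\leq~Cr^D.$$
The first property shows that the support has dimension $\leq D$. The second implies $\iint|x-y|^{-s}d\mu^*d\mu^*<\infty$ for every $0<s<D$. By Frostman's energy criterion, every set of positive measure has Hausdorff dimension $\geq D$.
\endproof

\begin{remark}{\rm An irrigable measure is concentrated on a set of dimension $\leq 1/(1-\alpha)$, see \cite{DS}. Hence $\I^\alpha(\mu^*)=+\infty$. Since $D<\gamma$, one also has $\iint|x-y|^{-\gamma}d\mu^*d\mu^*=+\infty$. Thus both terms of the formal scaling limit of $\F$ are infinite on the limiting crown.}
\end{remark}

\begin{remark}{\rm For the Gaussian kernel and $\alpha<1-1/d$ one has $\bar\phi(r)\leq Cr^{-d}$. Hence (\ref{sur}) and (\ref{Vup}) remain valid with $\gamma=d$, and
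$$M~\leq~C\,(c^*-c)^{-{d+1\over d(1-\alpha)-1}}.$$
By Theorem~\ref{t:exist}, the mass is then bounded above and below by two negative powers of $c^*-c$. The exact exponent is left open in this case, and also for the kernels $(1+r)^{-\gamma}$ with $\gamma\geq d$.}
\end{remark}

\end{document}
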